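# The Minimax Regret of Reinforcement Learning under Realizability Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The most basic assumption in function approximation for Markov decision processes (MDP) is realizability: a given class $\mathcal F$ contains the solution of the Bellman equation. In this work, we determine the minimax regret under this assumption alone, for every finite class. The learner follows one trajectory of length $T$ in an average-reward MDP with arbitrarily many states. Up to an additive $\sqrt T$ and factors logarithmic in $T$ and $|\mathcal F|$, the minimax regret equals the value of a planning problem in a fully known MDP, which we call the *refutation cost*. This has several consequences. First, when rewards are unknown and may be as large as the values, giving the learner the exact transition kernel improves its worst-case regret by no more than these terms. Second, the bilinear model of Chen, Li and Wang (2018) can be learned without a sampling oracle, with $\tilde{\mathcal O}(\sqrt T)$ regret that depends on neither the number of states nor the number of actions. Third, for a fixed number of actions, a linear optimal value function and an arbitrary realizable policy class also give $\tilde{\mathcal O}(\sqrt T)$ regret. The results are statistical, and we make no claim on running time.

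## 1 Introduction

A reinforcement learner controls an unknown Markov decision process (MDP) and tries to collect as much reward as the optimal policy. When the state space is very large, the learner may never see the same state twice. It must then generalize, usually through a class of candidate value functions or policies. The least one can ask of this class is that it contains the optimal solution. This condition is known as *realizability*.

Chen, Li and Wang (2018) studied a linear model for the optimal value function together with a bilinear model for the optimal state-action distribution. Using a sampling oracle and uniform ergodicity, they obtained a sample complexity that depends on the number of features rather than the number of states. They asked whether one can treat nonlinear models, and whether one can learn from a single trajectory. Both questions are cases of a general one: *for which classes does realizability suffice for online learning, and with what regret?*

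Later work has answered parts of this question. Positive results usually add a condition that ties the class to the dynamics, such as Bellman completeness or low Bellman rank, or they allow resets to visited states. Negative results treat particular classes. The general theory of interactive decision making relies on repeated episodes. A persistent obstacle is that the squared Bellman residual, which measures how wrong a candidate is, cannot be estimated without two independent transitions from the same state (Baird, 1995). We show that squared Bellman residuals nevertheless determine the regret.

**Contributions.** Our main contribution is a pair of nearly matching bounds on the minimax regret that hold for every finite class, linear or not. They require no completeness, coverage, ergodicity or resets.

- We define the *refutation cost* of a class. It is the reward that a controller in a known MDP must give up before a random candidate accumulates one unit of squared Bellman residual. It characterizes the minimax regret (Theorem 1). The characterization extends to arbitrary convex constraints on rewards and transitions (Theorem 2).
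- The lower bound of Theorem 1 holds for learners that know the transition kernel. In the worst case, learning with unknown dynamics is therefore almost as easy as learning only the rewards (Corollary 1).
- For the bilinear model with $D$ state features and $U$ action features, we obtain regret $\tilde{\mathcal O}(HD^{3/2}U\sqrt T)$ on a single trajectory, where $H$ bounds the optimal value function (Theorem 3). For a linear value function of dimension $d$, any finite policy class $\Pi$ and $A$ actions, we obtain $\tilde{\mathcal O}\big(H(Cd)^{3A/2-1}\sqrt{(d+\log|\Pi|)T}\big)$ (Theorem 4).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $y_-=\max\{-y,0\}$. The total mass of a measure $q$ is $|q|$. For distributions on a finite set, let $\mathrm{Hel}^2(Q,Q')=1-\sum_o\sqrt{Q(o)Q'(o)}$, so that $\|Q-Q'\|_1^2\le 8\,\mathrm{Hel}^2(Q,Q')$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\tilde{\mathcal O}$ hides logarithms of the displayed numerical parameters. We use Ville's inequality: a nonnegative supermartingale started at $m$ ever exceeds $m/\delta$ with probability at most $\delta$.

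## 2 Preliminaries

We describe the environments, the hypotheses and the two notions of regret that we compare.

### 2.1 Average-Reward MDP with Features

Fix a finite set $\mathcal X$ of feature values and a finite set $\mathcal A$ of $A$ actions. No bound will depend on $|\mathcal X|$. An MDP $M$ consists of a finite state space $\mathcal S$ of any size, an initial state $s_1$, a feature map $x:\mathcal S\to\mathcal X$, and, for each $(s,a)$, a joint law of a reward in $[-1,1]$ and a next state.

We denote the mean reward by $r(s,a)$, the transition kernel by $P$, and the reward observed at time $t$ by $r_t$. For $v:\mathcal X\to\mathbb R$, we write $v(s)=v(x(s))$ and $Pv(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$. If $(g^*,v^*)$ solves the Bellman equation

$$g^*+v^*(s)=\max_{a}\{r(s,a)+Pv^*(s,a)\},\qquad s\in\mathcal S, \tag{1}$$

then $g^*$ is the optimal average reward from every state (Puterman, 2014).

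### 2.2 Hypotheses and Realizability

A *hypothesis* $f$ consists of a number $g_f$, a function $v_f:\mathcal X\to\mathbb R$, and nonempty closed intervals $J_f(x,a)\subseteq(-\infty,0]$. We call $a$ *tight* for $f$ at $x$ if $J_f(x,a)=\{0\}$, and we require a tight action at every $x$. In an MDP $M$, the *advantage* and the *Bellman residual* of $f$ are

$$e_f(s,a)=r(s,a)+Pv_f(s,a)-v_f(s)-g_f,\qquad \Delta_f(s,a)=\mathrm{dist}\big(e_f(s,a),J_f(x(s),a)\big).$$

**Definition 1** (Realizability). *The MDP $M$ realizes $f$ if $\Delta_f(s,a)=0$ for all $(s,a)$. It is realizable by a class $\mathcal F$ if it realizes some $f\in\mathcal F$.*

If $M$ realizes $f$, then $(g_f,v_f)$ solves (1). The definition covers the usual forms of realizability:

- For an action-value function $q$, take $v_f=\max_a q(\cdot,a)$ and $J_f=\{q-v_f\}$.
- For a value function and a policy $\pi$, let $\pi(x)$ be tight and let all other intervals be $(-\infty,0]$.
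- For a value function and a state-action distribution, let the pairs in its support be tight and let all other intervals be $(-\infty,0]$.

**Assumption 1** (Scale). *The class $\mathcal F$ is finite. The numbers $g_f$, $v_f(x)$ and all finite endpoints of the intervals $J_f(x,a)$ lie in $[-1/8,1/8]$.*

It follows that $|e_f|\le 11/8$ and $\Delta_f\le 3/2$. For upper bounds, the numerical restriction only fixes the units. For lower bounds, it means that rewards may have either sign and may be as large as the values. Section 5.3 treats other conventions.

### 2.3 Minimax Regret

The regret of a learner over $T\ge2$ steps is $Tg^*-\mathbf E\sum_{t\le T}r_t$. We consider two kinds of learners. Both know $\mathcal F$ and follow a single trajectory.

- An *ordinary* learner observes only the features $x(s_t)$ and the rewards $r_t$.
- An *informed* learner also observes the states, and is given $(\mathcal S,s_1,x,P)$ in advance.

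Let $R_T$ and $K_T$ be the minimax regrets of ordinary and informed learners, respectively, over all MDPs realizable by $\mathcal F$. Then $0\le K_T\le R_T$, where the first inequality follows by starting at a state that minimizes $v^*$.

## 3 Reduction of Learning to Refutation

In this section we define a planning problem that involves no estimation, and state that it determines both $R_T$ and $K_T$.

### 3.1 The Refutation Cost

Let $M$ be any MDP, *not necessarily realizable*, and let $p$ be a distribution on $\mathcal F$. Every hypothesis in the support of $p$ promises an average reward of at least $\rho(p)=\min\{g_f:p(f)>0\}$.

A *controller* is a randomized, history-dependent policy chosen with full knowledge of $M$ and $p$. Along its trajectory, define the *deficit* and the *evidence against $f$* by

$$G_t=\sum_{i\le t}\big(\rho(p)-r(s_i,a_i)\big),\qquad Z_t(f)=\sum_{i\le t}\Delta_f(s_i,a_i)^2 .$$

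Draw $f\sim p$ independently of the trajectory. The controller *loses at level $\gamma$* within $n$ steps if $G_t>\gamma$ and $Z_t(f)\le1$ for some $t\le n$.

**Definition 2** (Refutation Cost). *The refutation cost $\Gamma_n$ of $\mathcal F$ is the infimum of all $\gamma\ge0$ such that, for every $M$ and $p$, some controller loses at level $\gamma$ within $n$ steps with probability at most $1/4$.*

The controller must either collect the promised reward or refute the hypothesis that promised it. Trivially, $\Gamma_n\le 9n/8$.

### 3.2 Characterization of The Minimax Regret

Let $\Lambda=\log(3T)\log(3|\mathcal F|T)$.

**Theorem 1 (Minimax Regret).** *Let $\mathcal F$ satisfy Assumption 1. Then for all $n\le T$,*

$$\text{(a)}\quad \Gamma_n\le 128K_n+36\sqrt n,\qquad\qquad \text{(b)}\quad R_T\le C\,(\Gamma_n+\sqrt n)\Big(\frac Tn+\Lambda\Big).$$

The proof is given in Section 5. Taking $n=T$ shows that $\Gamma_T+\sqrt T$, $K_T+\sqrt T$ and $R_T+\sqrt T$ agree within a factor $C\Lambda$.

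**Corollary 1 (Known and Unknown Transitions).** *Under Assumption 1,*

$$K_T\le R_T\le C\Lambda\,(K_T+\sqrt T).$$

*Moreover, let $L\ge1$ and $\alpha\in[1/2,1]$. If $\min\{K_n,\Gamma_n\}\le Ln^\alpha$ for all $n\le T$, then $R_T\le CL\,T^\alpha\Lambda^{1-\alpha}$.*

*Proof.* Take $n=T$ for the first claim. For the second, take $n=\lceil T/\Lambda\rceil$ if $T\ge\Lambda$, and use $R_T\le9T/8$ otherwise. $\square$

**Remark.** The dependence on $\log|\mathcal F|$ in (b) is necessary. Consider $m\le T$ two-armed bandits visited in rotation, with $g_f=0$, $v_f=0$ and one hypothesis for each of the $2^m$ policies. The proof of Theorem 4 below gives $\Gamma_n=\tilde{\mathcal O}(\sqrt n)$ uniformly in $m$. The standard two-armed lower bound gives $K_T=\Omega(\sqrt{mT})$.

## 4 Learning by Refutation

This section describes the ordinary learner behind Theorem 1(b). Its regret is analyzed in the next section.

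### 4.1 The Algorithm

The learner rounds each reward to $\pm1$ at random, preserving its mean. We may therefore assume that rewards are $\pm1$. Fix $n\le T$ and set

$$b=\Gamma_n+3\sqrt n,\qquad \epsilon=\frac{4b}{n},\qquad \iota=\log(3|\mathcal F|T),\qquad B=125\,b\,\iota .$$

We first consider the task of earning a target average reward $\rho\in[-1/8,1/8]$, when it is promised that $g^*\ge\rho$. The goal is to maintain

$$\sum_{i\le t}(\rho-r_i)\le\epsilon t+B\qquad\text{for all }t\le T. \tag{2}$$

Suppose for now that a pair $(f^*,M)$ is drawn from a known, finitely supported prior under which $M$ realizes $f^*$ and $g_{f^*}\ge\rho$. Let $h=(x_1,a_1,r_1,\dots,x_t)$ be an observed history. Denote by $\nu_h$ the posterior of $f^*$, and by $\bar Q(\cdot\mid h,a)$ the predictive law of $(r_t,x_{t+1})$. Neither depends on how the actions were chosen.

The predictive laws define an MDP $\bar M_h$ with initial state $h$. Its states are the positive-probability extensions of $h$ by at most $n$ steps. The feature of a state is its last observed feature. Rewards and transitions follow $\bar Q$, and the last layer is absorbing. The learner knows $\bar M_h$ exactly, so it can run a controller from Definition 2 in it.

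---

**Algorithm 1** Pursuit of a Target $\rho$ under a Prior

1. **for** each epoch **do**
2. &emsp;Let $h$ be the current history, and set $p(f)\propto\sqrt{\nu_h(f)}$
3. &emsp;Choose a controller for $(\bar M_h,p)$ that loses at level $\Gamma_n+\sqrt n$ with probability at most $1/4$
4. &emsp;Follow it for $n$ steps, and let $\bar r_i$ be the predictive mean of $r_i$
5. &emsp;Stop and declare the epoch *failed* as soon as its sum of $\rho-\bar r_i$ exceeds $\Gamma_n+\sqrt n$
6. **end for**

---

Lemma 2 below uses the minimax theorem to turn Algorithm 1 into a learner $\mathrm{Pursue}(\rho)$ that needs no prior. The final algorithm searches for the right target. Each call starts at the current state and counts time from its own beginning. The whole algorithm stops at time $T$.

---

**Algorithm 2** Learning by Refutation

1. Set $\rho_-=-1/8$ and $\rho_+=1/8$
2. **while** $w:=\rho_+-\rho_-\ge16\epsilon$ **do**
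3. &emsp;Set $\rho=(\rho_-+\rho_+)/2$
4. &emsp;Run $\mathrm{Pursue}(\rho)$ for $\lceil16B/w\rceil$ steps, and interrupt it if (2) is violated
5. &emsp;**if** it was interrupted **then** set $\rho_+=\rho$ **else** set $\rho_-=\rho_-+w/4$
6. **end while**
7. Run $\mathrm{Pursue}(\rho_-)$ for the remaining time

---

The algorithm never estimates a Bellman residual of the true MDP. It uses residuals in $\bar M_h$, where they are known. A large residual there means that $f$ disagrees with the learner's own forecast, so the next observation carries information about $f$.

### 4.2 Computational Cost

Algorithm 1 plans over histories, and $\mathrm{Pursue}$ is obtained from it by a duality argument. Neither step is efficient. An efficient general method should not be expected, since linear realizability is already computationally hard with a constant number of actions (Kane et al., 2022).

## 5 Regret Analysis

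We prove the two parts of Theorem 1 in turn, and then extend the result to general convex constraints. We repeatedly use the identity

$$\sum_{i\le t}\big(g_f-r(s_i,a_i)\big)=-\sum_{i\le t}e_f(s_i,a_i)+N_t+v_f(s_{t+1})-v_f(s_1), \tag{3}$$

where $N_t=\sum_{i\le t}\big(Pv_f(s_i,a_i)-v_f(s_{i+1})\big)$ is a martingale.

### 5.1 The Lower Bound

Any MDP can be made to realize $f$ by changing only its rewards. Let $j(s,a)$ be the point of $J_f(x(s),a)$ nearest to $e_f(s,a)$, and define

$$r_f(s,a)=g_f+v_f(s)-Pv_f(s,a)+j(s,a). \tag{4}$$

With mean rewards $r_f$, the advantage of $f$ is $j$, so $f$ is realized. Also $|r_f-r|=\Delta_f$. Wherever $\Delta_f>0$, the point $j$ is a finite endpoint, and Assumption 1 gives $|r_f|\le1/2$.

*Proof of Theorem 1(a).* Fix $M$, $p$ and an informed learner whose worst-case regret over $n$ steps is at most $K$. Let $M_0$ and $M_f$ have the transitions of $M$ and independently drawn $\pm1$ rewards, with means $r$ and $r_f$ respectively. The controller runs the informed learner on $M_0$, drawing these rewards itself. Fix $f$ in the support of $p$. Let $E$ be the event of losing against $f$ at level $128K+36\sqrt n$.

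We first bound the probability of $E$ when the learner runs on $M_f$. Here $G_t$ and $Z_t$ are still computed from the mean rewards of $M$. Since $M_f$ is realizable, (3) shows that the nonnegative variable $X=-\sum_{i\le n}j(s_i,a_i)$ has mean at most $K+1/4$. If $Z_t(f)\le1$, then $\sum_{i\le t}\Delta_f(s_i,a_i)\le\sqrt n$, so (3) gives

$$G_t\le X+N_t+\tfrac14+\sqrt n .$$

By Markov's inequality, $X>128K+32$ has probability at most $1/128$. The increments of $N_t$ have variance at most $1/64$. By Kolmogorov's inequality, $\max_{t\le n}N_t>2\sqrt n$ has probability at most $1/256$. Hence $\mathbf P_{M_f}(E)\le1/64$.

Next we change the measure. Let $\mathbf Q$ be the law of the run in which the reward at time $t$ has mean $r_f$ if $Z_t(f)\le1$, and mean $r$ otherwise. This is well defined because $Z_t(f)$ is determined before $r_t$ is drawn. We have $\mathbf Q(E)=\mathbf P_{M_f}(E)$.

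At a step where the two means differ, the likelihood ratio of $\mathbf P_{M_0}$ to $\mathbf Q$ has conditional second moment

$$1+\frac{(r-r_f)^2}{1-r_f^2}\le\exp\big(\tfrac43\Delta_f^2\big)$$

under $\mathbf Q$. On every path, the squared residuals of these steps sum to at most $1$. So the full likelihood ratio has second moment at most $e^{4/3}<4$. By the Cauchy–Schwarz inequality, $\mathbf P_{M_0}(E)\le2\sqrt{1/64}=1/4$. Averaging over $f$ and letting $K\downarrow K_n$ completes the proof. $\square$

### 5.2 The Upper Bound

We measure the progress of Algorithm 1 by the potential $W=\sum_f\sqrt{\nu_h(f)}$, which always lies in $[1,\sqrt{|\mathcal F|}]$. The first lemma says that an epoch which is likely to fail reduces $W$ by a constant factor in expectation.

**Lemma 1.** *Condition on the history at the start of an epoch. Let $W$ and $W'$ be the potentials at its start and end. Then $\mathbf EW'\le W$ and*

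$$\mathbf P(\text{the epoch fails})\le\frac14+30\Big(1-\frac{\mathbf EW'}{W}\Big).$$

**Lemma 2.** *For every $\rho\in[-1/8,1/8]$ there is an ordinary learner $\mathrm{Pursue}(\rho)$ that satisfies (2) with probability at least $1-1/T$ in every realizable MDP with $g^*\ge\rho$.*

Both lemmas are proved in the appendix. They yield the upper bound as follows.

*Proof of Theorem 1(b).* By (1), the variable $r_i+v^*(s_{i+1})-v^*(s_i)-g^*$ has nonpositive conditional mean under any learner. It conditionally lies in an interval of length $9/4$. Apply Hoeffding's lemma with parameter $1/\sqrt n$, and then Ville's inequality. With probability at least $1-1/T$,

$$\sum_{i\le t}(r_i-g^*)\le\frac t{\sqrt n}+\sqrt n\,\iota+\frac14\le\epsilon t+B\qquad\text{for all }t. \tag{5}$$

Each iteration of the loop in Algorithm 2 multiplies $w$ by at most $3/4$. Since $\epsilon\ge12/\sqrt n$, there are $\mathcal O(\log T)$ calls. Realizability does not depend on the initial state, so Lemma 2 applies to each call conditionally on its past. Outside an event of probability $\mathcal O(\log T/T)$, every call satisfies (5), and every call with $\rho\le g^*$ satisfies (2). The exceptional event contributes $\mathcal O(\log T)$ to the regret. We work on its complement.

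We claim that $g^*\in[\rho_-,\rho_+]$ throughout. An interruption implies $g^*<\rho$. If a call completes $m=\lceil16B/w\rceil$ steps without interruption, adding (2) and (5) gives

$$\rho-g^*\le2\epsilon+2B/m\le w/4,$$

that is, $g^*\ge\rho_-+w/4$. This proves the claim.

A call inside the loop overshoots (2) by at most $9/8$. Its regret is therefore at most $m(w/2+\epsilon)+B+9/8\le18B$. The last call has $0\le g^*-\rho_-\le16\epsilon$, so its regret is at most $17\epsilon T+B$. The total is $\mathcal O(\epsilon T+B\log T)$, which is the stated bound. $\square$

### 5.3 General Convex Constraints

The characterization does not depend on the reward convention of Assumption 1. Let rewards be rounded to $\pm1$, and let $H\ge1$. A *convex hypothesis* consists of $g_f\in[-1,1]$, a function $v_f$ with $\|v_f\|_\infty\le H$, and nonempty closed convex sets $\mathcal C_f(x,a)$ of laws of $(r,x')$. We require the mean of $r+v_f(x')-v_f(x)-g_f$ to be nonpositive on every $\mathcal C_f(x,a)$. For each $x$, it must vanish on at least one of these sets.

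This covers known rewards, rewards of restricted range, and classes of models. Let $Q_{s,a}$ be the law of $(r,x(s'))$ in $M$, and define realizability and $\Gamma_n$ using

$$\Delta_f(s,a)^2=128\min_{Q\in\mathcal C_f(x(s),a)}\mathrm{Hel}^2(Q_{s,a},Q).$$

**Theorem 2 (Convex Hypotheses).** *For every finite class of convex hypotheses and all $n\le T$,*

$$\Gamma_n\le C(R_n+H\sqrt n),\qquad R_T\le C(\Gamma_n+H\sqrt n)\Big(\frac Tn+\Lambda\Big).$$

The proof is in the appendix. Corollary 1 has no analogue at this level of generality: if rewards are known, an informed learner has nothing left to learn.

## 6 Linear Value Functions

We now bound the refutation cost of two classes. Throughout this section, rewards lie in $[0,1]$ and $\mathcal X=\mathcal S$.

**Assumption 2** (Linear Value Function). *The learner knows a linear space $\mathcal V$ of dimension $d\ge1$ and a number $H\ge1$ such that (1) has a solution with $v^*\in\mathcal V$ and $\|v^*\|_\infty\le H$.*

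### 6.1 Tools

Divide the rewards by $8H$. Let $\mathcal N$ be a $T^{-2}$-net, in the supremum norm, of the pairs $(g,v)\in\mathbb R\times\mathcal V$ bounded by $1/8$. We can take $\log|\mathcal N|=\mathcal O(d\log T)$. Our classes have the form $\mathcal F=\mathcal N\times\mathcal J$, where $\mathcal J$ is a finite indexed family of interval maps with values $\{0\}$ or $(-\infty,0]$.

Write $\theta_f=(1,g_f,v_f)\in\mathbb R^{d+2}$. For fixed $(s,a)$, the advantage $e_f(s,a)$ is a linear function of $\theta_f$. We use three lemmas, all proved in the appendix.

**Lemma 3.** *Suppose that the rescaled MDP realizes $(g^*,v^*,J)$ for some $J\in\mathcal J$. If $\Gamma_n\le L\sqrt n$ for all $n\le T$, where $L\ge1$, then Algorithm 2 with a suitable $n$ has regret $\tilde{\mathcal O}\big(HL\sqrt{(d+\log|\mathcal J|)T}\big)$ in the original units.*

In the refutation problem, call $f$ *live* at time $t$ if $Z_{t-1}(f)\le1$. Let $q_t$ be the restriction of $p$ to the live hypotheses.

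**Lemma 4.** *Suppose that for every $M$ and $p$ there is a controller with the following property. At each $t\le n$ with $|q_t|>1/8$, it chooses $a_t$, a number $g_t\ge\rho(p)-1/n$ and a function $u_t$ with $\|u_t\|_\infty\le1/2$, such that*

$$g_t+u_t(s_t)-r(s_t,a_t)-Pu_t(s_t,a_t)\le L\Big(\sum_fq_t(f)\Delta_f(s_t,a_t)^2\Big)^{1/2}, \tag{6}$$

*and $\sum_t\|u_{t+1}-u_t\|_\infty\le V$ over these steps. Then $\Gamma_n\le C(1+L+\sqrt V)\sqrt n$.*

**Lemma 5.** *Let $q$ be a nonzero measure on $\mathcal F$, and let $z_f\in\mathbb R^N$ for each $f$. There is a set of hypotheses of mass at least $|q|/2$, which we call deep, with the following property. If $f_0$ is deep, $\ell$ is linear, $0\le q'\le q$ and $|q|-|q'|\le|q|/(32N)$, then*

$$|q|\,|\ell(z_{f_0})|^k\le32N\sum_fq'(f)\,|\ell(z_f)|^k\qquad\text{for }k=1,2. \tag{7}$$

### 6.2 Learning with State and Action Features

Let $\mu^*$ be an optimal stationary state-action distribution.

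**Theorem 3 (Linear Primal and Dual Models).** *Let Assumption 2 hold, and suppose that $\mu^*=\sum_{j\le m}\xi_j^*\chi_j$ for known functions $\chi_1,\dots,\chi_m$ on $\mathcal S\times\mathcal A$.*

*(a) If all $\chi_j$ and $\xi_j^*$ are nonnegative and $\mu^*$ gives every state positive probability, then an ordinary learner has regret $\tilde{\mathcal O}\big(H\sqrt{md(m+d)T}\big)$.*

*(b) Let the signs be arbitrary, and suppose that $\max_a\mu^*(s,a)\le\tau\max_a\mu^*(s',a)$ for all $s,s'$ and a known $\tau$. Then an ordinary learner has regret $\tilde{\mathcal O}\big(\tau H\sqrt{md(m+d)T}\big)$.*

The realizable model of Chen, Li and Wang (2018) is the case $d=D$, $m=DU$ and $\chi_{iu}(s,a)=\phi_i(s)\psi_u(a)$ of part (a). Their ergodicity assumption gives positivity, and they take $H=2t_{mix}$. The regret is then

$$\tilde{\mathcal O}\big(t_{mix}\,D^{3/2}U\sqrt T\big).$$

This answers the statistical part of their question about single trajectories. The polynomial in $D$ and $U$ is larger than with their oracle, but no ergodicity ratio or feature condition number appears.

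*Proof.* The advantage of $(g^*,v^*)$ is nonpositive, and its mean under $\mu^*$ is zero by stationarity. It therefore vanishes on the support of $\mu^*$. Put $N=m(d+2)$ and $\zeta=1/(32T\sqrt N)$. In both cases we index $\mathcal J$ by vectors $\xi\in\mathbb R^m$, and write $\mu_\xi=\sum_j\xi_j\chi_j$.

In case (a), take all $\xi\in\{0,1\}^m$ with $\max_a\mu_\xi(s,a)>0$ for every $s$. Declare $(s,a)$ tight if $\mu_\xi(s,a)>0$. The interval map indexed by the support of $\xi^*$ is realized.

In case (b), rescale $\mu^*$ so that $1\le\max_a\mu^*(s,a)\le\tau$ for all $s$. Take a $\zeta/2$-net, in the supremum norm, of $\{\mu_\xi:\|\mu_\xi\|_\infty\le\tau\}$. Keep the points with $\max_a\mu_\xi(s,a)\ge1/2$ for every $s$. Declare $(s,a)$ tight if $|\mu_\xi(s,a)|>\zeta/2$. The point nearest to $\mu^*$ is kept and its tight pairs lie in the support of $\mu^*$, so its interval map is realized.

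In both cases $\log|\mathcal J|=\tilde{\mathcal O}(m)$. Set $\tau=1$ in case (a). For every $f_0$ and $s$, there are an action $a$ and a linear function $\omega$ on $\mathbb R^m$ such that

$$\omega(\xi_{f_0})\ge1,\qquad |\omega(\xi_f)|\le\begin{cases}2\tau,&\text{if }a\text{ is tight for }f\text{ at }s,\\ \zeta,&\text{otherwise.}\end{cases} \tag{8}$$

In case (a), choose $j$ and $a$ with $(\xi_{f_0})_j\chi_j(s,a)>0$, and let $\omega(\xi)=\xi_j$. In case (b), choose $a$ maximizing $\mu_{\xi_{f_0}}(s,a)$, and let $\omega(\xi)=2\mu_\xi(s,a)$.

Now fix any $M$ and $p$. The controller works in blocks. At the start of a block, it sets $q=q_t$ and picks a deep hypothesis $f_0$ for the vectors $z_f=\xi_f\otimes\theta_f\in\mathbb R^N$. The block ends once the live mass has dropped by more than $|q|/(32N)$. Within the block, the controller plays the action from (8), with $u_t=v_{f_0}$ and $g_t=g_{f_0}-1/n$.

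The quantity $\ell(z_f)=\omega(\xi_f)e_f(s_t,a_t)$ is linear in $z_f$, and $|\ell(z_f)|\le2\tau\Delta_f(s_t,a_t)+2\zeta$. Since $|q|>1/8$, inequality (7) gives

$$|e_{f_0}(s_t,a_t)|\le|\ell(z_{f_0})|\le32\tau\sqrt N\Big(\sum_fq_t(f)\Delta_f(s_t,a_t)^2\Big)^{1/2}+\frac1T .$$

Thus (6) holds with $L=32\tau\sqrt N$. Each completed block removes mass at least $1/(256N)$, so $V\le64N$. Lemmas 4 and 3 complete the proof. $\square$

### 6.3 Learning with An Arbitrary Policy Class

A value function alone does not tell an ordinary learner what to do at a new state, so some model of the policy is needed. With few actions, this model may be arbitrary. For example, it may consist of neural networks, in which case $\log|\Pi|$ is at most their description length in bits.

**Theorem 4 (Nonlinear Policies).** *Let Assumption 2 hold, and let $A\ge2$. Let $\Pi$ be a known finite class of deterministic policies, one of which attains the maximum in (1) at every state. Then an ordinary learner has regret*

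$$\tilde{\mathcal O}\Big(H\,(Cd)^{3A/2-1}\sqrt{(d+\log|\Pi|)\,T}\Big).$$

*Proof.* Index $\mathcal J$ by $\Pi$, with $\pi_f(s)$ tight for $f$. Fix $M$ and $p$, and put $N=(d+2)^A$ and $\beta=64(d+2)$. Group the hypotheses into $\kappa\le2+\log_2n$ bands, according to whether $g_f-\rho(p)$ lies in $[0,1/n]$ or in $(2^{j-1}/n,2^j/n]$ for some $j\ge1$.

At the start of a block, let $q$ be the restriction of $q_t$ to its heaviest band, so that $|q|>1/(8\kappa)$. Let $\mathcal G$ be the deep set of $q$ for the vectors $\theta_f$. Let $f_0$ be deep for the restriction of $q$ to $\mathcal G$ and the vectors $\theta_f^{\otimes A}\in\mathbb R^N$. The block ends once $q$ has lost more than $|q|/(64N)$ of live mass. Until then, (7) applies to both choices.

At a step within the block, let $q'$ be the live part of $q$, and let $\mathbf E'$ denote expectation over $f\sim q'/|q'|$. Define $(g_t,u_t)$ by reflecting the mean through $\theta_{f_0}$:

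$$(1,g_t,u_t)=2\theta_{f_0}-\mathbf E'\theta_f .$$

Then $\|u_t\|_\infty\le3/8$. Since all the hypotheses involved lie in one band, $g_t\ge\rho(p)-1/n$.

Write $y_a(f)=-e_f(s_t,a)$ and $c_a=\mathbf E'|y_a(f)|$. If the controller plays $a$, the left side of (6) equals

$$2y_a(f_0)-\mathbf E'y_a(f)=2y_a(f_0)-c_a+2\,\mathbf E'y_a(f)_- . \tag{9}$$

*Case 1: some action $a$ has $y_a(f_0)\le c_a/2$.* Play it. We have $y_a(f)_-\le\Delta_f(s_t,a)$ for every $f$, so (9) is at most $2\,\mathbf E'\Delta_f(s_t,a)$. Since $|q'|\ge1/(16\kappa)$, inequality (6) holds with $L=8\sqrt\kappa$.

*Case 2: every action has $y_a(f_0)>c_a/2$.* By (7) with $k=1$, every $f\in\mathcal G$ satisfies

$$|y_a(f)|\le32(d+2)c_a\le\beta\,y_a(f_0).$$

The product $\prod_ay_a(f)/y_a(f_0)$ is linear in $\theta_f^{\otimes A}$ and equals $1$ at $f_0$. For $f\in\mathcal G$ and $a=\pi_f(s_t)$, its absolute value is at most $\beta^{A-1}\Delta_f(s_t,a)/y_a(f_0)$. By (7) with $k=2$,

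$$\frac{|q|}2\le32N\beta^{2A-2}\sum_a\frac{\sum_fq'(f)\Delta_f(s_t,a)^2}{y_a(f_0)^2}.$$

Play an action whose term in this sum is largest. For that action, (9) is at most $2y_a(f_0)+c_a\le4y_a(f_0)$. Hence (6) holds with

$$L=4\beta^{A-1}\sqrt{512AN\kappa}\le(Cd)^{3A/2-1}\sqrt\kappa .$$

This value of $L$ also covers Case 1.

It remains to bound $V$. There are at most $512N\kappa$ completed blocks, and each change of block moves $u_t$ by at most $3/4$. Within a block, removing mass $\delta$ moves $\mathbf E'v_f$ by at most $\delta/(4|q'|)$, and these movements sum to less than $1/4$. So $V\le512N\kappa+1$. Lemmas 4 and 3 complete the proof. $\square$

## 7 Related Literatures

Our starting point is the primal-dual model of Chen, Li and Wang (2018). Later primal-dual methods with function approximation use a simulator with a core set of state-action pairs (Neu and Okolo, 2023), or offline data that cover a regularized optimal policy (Zhan et al., 2022). Theorem 3 uses neither. Its product $\xi\otimes\theta$ is a bilinear structure of the kind studied by Du et al. (2021), obtained here from complementary slackness.

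Many sufficient conditions for online learning are known. They include low Bellman rank (Jiang et al., 2017), bilinear classes (Du et al., 2021), low Bellman eluder dimension (Jin et al., 2021), and coverability with completeness (Xie et al., 2023). He et al. (2024) give conditions of this type for average reward. These are joint conditions on the class and the MDP, whereas the refutation cost depends on the class alone and also gives a lower bound. Characterizations for policy classes without value functions are studied by Jia et al. (2023) and in arXiv:2612.24588.

The closest general theory is that of the decision-estimation coefficient. The upper and lower bounds of Foster et al. (2021) differ by the complexity of the class of *models*, which is unbounded here. Foster et al. (2023) give model-free upper bounds, but their squared-residual version assumes completeness. Foster et al. (2022), Liu et al. (2025a,b) and Chen and Rakhlin (2025) group models into convex sets and pay only for the number of groups. Our use of convexity follows theirs. Their results concern repeated rounds, which in an MDP means episodes ending in a reset, and Theorem 2 can be read as a single-trajectory counterpart. To our knowledge, the two-sided description by Bellman residuals in a known MDP is new, as is the equivalence of known and unknown transitions.

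Several proof techniques are borrowed. Trading regret for information is due to Russo and Van Roy (2016). Removing the prior by minimax duality follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019), and the latter also use a square-root potential. Characterizing learning by the cost of refutation, up to the logarithm of the class size, parallels the certificate theorems of query learning (Hellerstein et al., 1996).

For linear $v^*$, TensorPlan (Weisz et al., 2021) needs no policy class, but it resets to visited states and uses $\mathrm{poly}((dH/\epsilon)^A)$ queries for horizon $H$ and accuracy $\epsilon$. The product over actions in Theorem 4 comes from that work. The reflection step is what keeps our exponent of $T$ independent of $A$. Weisz et al. (2022) show that planning becomes exponentially hard with polynomially many actions.

Finally, Corollary 1 is consistent with the known benefits of models and simulators (Sun et al., 2019; Wang et al., 2021; Mhammedi et al., 2024). Those results restrict the family of MDPs beyond realizability, or let the learner sample rewards at states that are hard to reach.

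## 8 Summary

We characterized the minimax regret of single-trajectory reinforcement learning under realizability, for every finite class, up to an additive $\sqrt T$ and factors logarithmic in $T$ and the class size. The characterizing quantity is the cost of refuting hypotheses in a known MDP. It shows that unknown transitions add little to the worst-case difficulty of unknown rewards. It also gives $\sqrt T$ regret for the bilinear model and for linear values with nonlinear policies.

Several questions remain. First, can the factor $\log|\mathcal F|$ be removed from the comparison between $K_T$ and $R_T$? Second, for which classes can the bounds be attained in polynomial time, and is the bilinear model among them? Third, what is the optimal dependence on $D$ and $U$ without a sampling oracle?

# A Proof of Lemma 1

*Proof.* Count time from the start of the epoch, and let $\sigma\le n$ be its length. Under the prior, the epoch has the law of the controller's run in $\bar M_h$, stopped at $\sigma$. All residuals below refer to $\bar M_h$.

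Since $\rho\le\rho(p)$, a failure with $Z_\sigma(f)\le1$ is a loss against $f$. Therefore

$$\mathbf P(\text{the epoch fails})\le\frac14+\sum_fp(f)\,\mathbf P\big(Z_\sigma(f)>1\big). \tag{10}$$

Fix $f$ with $p(f)>0$. Let $\nu_t$ be the posterior after $t$ steps, and set $Y_t=\sqrt{\nu_t(f)/\nu_0(f)}$. Let $\bar Q_t$ be the predictive law at step $t$. If $Y_{t-1}>0$, let $Q_t$ be the same law conditioned also on $f^*=f$, and put $\eta_t=\mathrm{Hel}^2(\bar Q_t,Q_t)$. Otherwise put $\eta_t=0$.

Suppose that $Y_{t-1}>0$. The law $Q_t$ is a mixture of one-step laws of MDPs that realize $f$, taken at states with the current feature $x_t$. Because $J_f(x_t,a_t)$ is convex, it contains the mean of $r+v_f(x')-v_f(x_t)-g_f$ under $Q_t$. Since $|r+v_f(x')|\le9/8$, the residual at step $t$ satisfies

$$\Delta_f^2\le(9/8)^2\,\|\bar Q_t-Q_t\|_1^2\le11\eta_t . \tag{11}$$

By Bayes' rule, $Y_t^2$ is a martingale. Also, given the past and $a_t$, the mean of $Y_t$ is $Y_{t-1}(1-\eta_t)$. Hence

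$$\delta_f:=1-\mathbf EY_\sigma=\mathbf E\sum_{t\le\sigma}Y_{t-1}\eta_t\ge0 .$$

Let $\sigma'$ be the minimum of $\sigma$ and the first time that $Y_t\le1/2$. Since $Y_t$ is a supermartingale,

$$\mathbf E(1-Y_{\sigma'})^2=2-2\mathbf EY_{\sigma'}\le2\delta_f .$$

So $Y_t\le1/2$ occurs during the epoch with probability at most $8\delta_f$. If it does not occur and $Z_\sigma(f)>1$, then (11) gives $\sum_{t\le\sigma}Y_{t-1}\eta_t\ge1/22$. By Markov's inequality, this has probability at most $22\delta_f$. Thus $\mathbf P(Z_\sigma(f)>1)\le30\delta_f$.

Finally, $p(f)=\sqrt{\nu_0(f)}/W$ gives $\mathbf EW'/W=1-\sum_fp(f)\delta_f$. Together with (10), this proves both claims. $\square$

# B Proof of Lemma 2

*Proof.* We first show that, for any finitely supported prior, Algorithm 1 violates (2) with probability at most $1/T$. Call an epoch *informative* if its conditional failure probability is at least $1/2$. We apply Ville's inequality three times, each with $\delta=1/(3T)$.

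First, let $I_k$ count the informative epochs among the first $k$, and let $W_k$ be the potential after them. By Lemma 1, an informative epoch has $\mathbf EW'\le(1-1/120)W$. So $W_ke^{I_k/120}$ is a supermartingale. Since $1\le W_k\le\sqrt{|\mathcal F|}$, we obtain $I_k\le120\iota$ for all $k$.

Second, among the other epochs, let $F_k$ count those that fail and $S_k$ those that do not. Then $(3/2)^{F_k}(1/2)^{S_k}$ is a supermartingale. We obtain $F_k\le2S_k+3\iota$ for all $k$.

Third, Hoeffding's lemma with parameter $1/\sqrt n$ gives $\sum_{i\le t}(\bar r_i-r_i)\le t/(2\sqrt n)+\sqrt n\,\iota$ for all $t$.

An epoch that does not fail lasts $n$ steps. Hence at most $1+3t/n+123\iota$ epochs have begun by time $t$. Each epoch, complete or not, contributes at most $\Gamma_n+\sqrt n+9/8\le b$ to $\sum_{i\le t}(\rho-\bar r_i)$. Since $\iota\ge1$,

$$\sum_{i\le t}(\rho-r_i)\le b\Big(\frac{3t}n+124\iota\Big)+\frac t{2\sqrt n}+\sqrt n\,\iota\le\epsilon t+B .$$

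It remains to remove the prior. Features, actions and rounded rewards range over finite sets, so there are finitely many deterministic ordinary learners for $T$ steps. Consider the zero-sum game between these learners and the pairs $(f,M)$ in which $M$ realizes $f$ and $g_f\ge\rho$. If there is no such pair, there is nothing to prove. The payoff is the probability of violating (2).

Since one player has finitely many pure strategies and payoffs are bounded, the minimax theorem holds with finitely supported mixtures for the other player. We have shown that each such mixture has a response with payoff at most $1/T$. Hence one mixture of learners has payoff at most $1/T$ against every pair. This mixture is $\mathrm{Pursue}(\rho)$. $\square$

# C Proof of Theorem 2

*Proof.* For the upper bound, Appendices A and B use the form of the hypotheses only in (11). Now $Q_t\in\mathcal C_f(x_t,a_t)$ by convexity, so $\Delta_f^2\le128\eta_t$ by definition. Lemma 1 therefore holds with $264$ in place of $30$. Set $b=\Gamma_n+3H\sqrt n$, enlarge the constant in $B$ accordingly, and start Algorithm 2 from $[-1,1]$. One step now adds at most $2$ to a deficit. The bound $\epsilon t+B$ in (5) follows from Hoeffding's lemma with parameter $1/(H\sqrt n)$. The remaining steps are unchanged up to constants.

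For the lower bound, fix $M$, $p$ and an ordinary learner with worst-case regret at most $R$ over $n$ steps. Use this learner as the controller. For $f$ in the support of $p$, define an MDP $M_f$ on the disjoint union $\mathcal S\sqcup\mathcal X$, where a state $x\in\mathcal X$ has feature $x$:

- At $s\in\mathcal S$, draw $(r,x')$ from the element of $\mathcal C_f(x(s),a)$ nearest to $Q_{s,a}$. If this pair is possible in $M$, draw the next state from its conditional law in $M$. Otherwise move to $x'\in\mathcal X$.
- At $x\in\mathcal X$, draw $(r,x')$ from a fixed element of $\mathcal C_f(x,a)$ and move to $x'$.

Then $M_f$ realizes $f$. At states in $\mathcal S$, the one-step laws of $M$ and $M_f$ satisfy $\mathrm{Hel}^2=\Delta_f^2/128$, and their mean rewards differ by at most $\Delta_f$.

Stop both runs after $n$ steps, on leaving $\mathcal S$, or just before a transition at which $Z_t(f)>1$. Backward induction, using $(1-y)(1-y')\ge1-y-y'$ for $y,y'\in[0,1]$, shows that the stopped laws satisfy $\mathrm{Hel}^2\le1/128$. Their total variation distance is thus at most $1/8$.

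In $M_f$, apply (3) with Markov's and Kolmogorov's inequalities as in Section 5.1. At level $C(R+H\sqrt n)$, the probability of losing before leaving $\mathcal S$ is at most $1/8$. The probability of losing in $M$ is therefore at most $1/4$. Let $R\downarrow R_n$. $\square$

# D Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* Let $f$ combine $J$ with the point of $\mathcal N$ nearest to $(g^*,v^*)$. Then $\Delta_f\le3T^{-2}$ everywhere. After rounding, we can move each mean reward to the value $r_f$ in (4) by overwriting the reward with $+1$ or $-1$ with a small probability. Since $|r_f|\le1/2$ wherever a change is needed, this probability is at most $2\Delta_f$.

The resulting MDP realizes $f$. Its run can be coupled with the original run so that they agree with probability at least $1-6/T$. The two regrets therefore differ by $\mathcal O(1)$. Apply the second part of Corollary 1 with $\alpha=1/2$, and multiply by $8H$. $\square$

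*Proof of Lemma 4.* Let $\sigma$ be the last $t\le n$ with $|q_t|>1/8$. While it is live, each hypothesis accumulates squared residual at most $1+9/4<4$. By the Cauchy–Schwarz inequality, the right sides of (6) sum to at most $2L\sqrt n$. For $t\le\sigma$, it follows that

$$G_t\le1+2L\sqrt n+\sum_{i\le t}\big(Pu_i(s_i,a_i)-u_i(s_{i+1})\big)+\sum_{i\le t}\big(u_i(s_{i+1})-u_i(s_i)\big).$$

The last sum is at most $V+1$. The other sum is a martingale whose increments have variance at most $1/4$, so it exceeds $2\sqrt n$ with probability at most $1/16$.

At level $\gamma=2L\sqrt n+2\sqrt n+V+2$, a loss by time $\sigma$ thus has probability at most $1/16$. A later loss requires the independent draw $f$ to be live at time $\sigma+1\le n$, which has probability at most $1/8$. Hence $\Gamma_n\le\min\{\gamma,9n/8\}$. The claim follows from $\min\{V,n\}\le\sqrt{Vn}$. $\square$

*Proof of Lemma 5.* Draw $f_1,\dots,f_{8N}$ independently from $q/|q|$. The leverage of index $i$ is

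$$\sup_\ell\frac{\ell(z_{f_i})^2}{\sum_j\ell(z_{f_j})^2},$$

with $0/0=0$. The leverages are the diagonal entries of an orthogonal projection of rank at most $N$, so at most $2N$ of them exceed $1/2$. By symmetry, the first leverage exceeds $1/2$ with probability at most $1/4$.

Call $f_0$ in the support of $q$ deep if this event has conditional probability at most $1/2$ given $f_1=f_0$. By Markov's inequality, the deep hypotheses carry at least half of the mass.

Fix a deep $f_0$ and a linear $\ell$, and put $y=|\ell(z_{f_0})|$. We may assume $y>0$. When $f_1=f_0$ has leverage at most $1/2$, we have $\sum_{j\ge2}\ell(z_{f_j})^2\ge y^2$, and hence $\sum_{j\ge2}\min\{\ell(z_{f_j})^2,y^2\}\ge y^2$. Taking conditional expectations gives

$$\sum_fq(f)\min\{\ell(z_f)^2,y^2\}\ge\frac{|q|\,y^2}{16N}.$$

Replacing $q$ by $q'$ lowers the left side by at most $|q|y^2/(32N)$. Bounding the minimum by $\ell(z_f)^2$ gives (7) for $k=2$. Bounding it by $y\,|\ell(z_f)|$ gives (7) for $k=1$. $\square$
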